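# The Complexity of Deterministic Interval Methods for Local Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods see a function on whole boxes, so they escape the known lower bounds of local nonsmooth optimization, which concern information at single points. We determine how much this helps a deterministic method to find a point whose Goldstein $\epsilon$-subdifferential contains a vector of norm at most $\delta$. The objective function is $L$-Lipschitz on $\mathbf R^n$ and the initial optimality gap is at most $\Delta$. The parameters are fixed, with $L\ge15\delta$ and $\Delta>15\delta\epsilon$. For any axes parallel box, the method receives the exact box hull of the subdifferential and an enclosure of the range whose excess width is at most $\eta$ times the width of the box. It has no access to an expression for the function. We prove that the logarithm of the optimal worst case number of evaluations is of order $\min\{n,(\eta n/\delta)^{2/3}\}$, up to an additive term $O(\ln n)$. Hence polynomially many evaluations suffice if and only if $\eta=O((\ln n)^{3/2}/n)$. The lower bound holds already for piecewise affine functions and isotone inclusions. For $\eta=\delta/\sqrt n$, admitting rotated boxes reduces the number of evaluations from $\exp(\Theta(n^{1/3}))$ to at most $n^{1+o(1)}$.

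**Key words:** Goldstein subdifferential, Interval methods, Local nonsmooth optimization, Lower bounds, Order of inclusion

**AMS subject classification:** 90C60, 90C26, 65K05, 65G40

## 1. Introduction

We consider the search for local solutions of

$$\min f(x),$$

where $f:\mathbf R^n\to\mathbf R$ has Lipschitz constant $L$ in the Euclidean norm $\|\cdot\|$. Let $\partial f$ be the subdifferential of Clarke [3], and let

$$\partial_\epsilon f(x)=\operatorname{conv}\bigcup_{y\in B(x,\epsilon)}\partial f(y)$$

be that of Goldstein [7], where $B(x,\epsilon)$ is the closed ball. We write $\min\|C\|$ for the least norm of an element of $C$ and call $x$ *stationary* (with tolerances $\epsilon,\delta>0$) if

$$\min\|\partial_\epsilon f(x)\|\le\delta. \tag{1}$$

Randomized methods reach (1) with a number of evaluations independent of $n$ [4, 18]. Deterministic methods do not [9, 16], and Kornowski [11] and Ding and Yuan [5] have recently shown that they need exponentially many when $\delta/L$ is small. These lower bounds assume *local* information: an evaluation describes $f$ only in an arbitrarily small neighborhood of a point.

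Görges and Ratschek [8] proposed a deterministic method that uses nonlocal information. Its local phase encloses all subgradients over a cube of edge length $\epsilon$ in a box $F'$ and descends until $\min\|F'\|\le\delta$. By estimate (8) of [8], this takes at most $2\Delta/(\epsilon\delta)$ descent steps, where $\Delta$ bounds the initial optimality gap. The dimension does not enter. As the authors point out, however, their stopping rule does not guarantee stationarity. They therefore add a global phase based on an *inclusion function* $F$, which assigns to each box $X$ an interval $F(X)\supseteq f(X)$. They prove that this phase terminates, possibly without a decision, but do not bound its cost.

We ask how far this can be improved. Can some other use of the two interval tools, $F$ and $F'$, guarantee (1) at polynomial cost? We grant the best possible $F'$, namely the exact box hull. For $F$ we assume inclusion of order one,

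$$w(F(X))-w(f(X))\le\eta\,w(X), \tag{2}$$

where $w$ denotes the maximum edge length. A single function value and the Lipschitz constant already give (2) with $\eta=L\sqrt n$, whereas $\eta=0$ means exact ranges.

Let $N(n,\eta)$ be the least number of evaluations with which a deterministic method can guarantee (1). For fixed $L,\Delta,\epsilon,\delta$ with $L\ge15\delta$ and $\Delta>15\delta\epsilon$, and for $n\ge2$, we prove

$$c\mu-7\ \le\ \ln N(n,\eta)\ \le\ C(\mu+\ln n),\qquad \mu=\min\Big\{n,\Big(\frac{\eta n}{\delta}\Big)^{2/3}\Big\}, \tag{3}$$

with $c,C>0$ independent of $n$ and $\eta$. For such parameters, we draw three conclusions.

(i) Nonlocal information does not by itself remove the price of determinism. Order one inclusions whose error bound is smaller than that of the Lipschitz enclosure by a factor $n^{1.49}$ still leave a superpolynomial lower bound, even together with exact box hulls of the subdifferential.

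(ii) The order of inclusion, which plays a minor role in [8], is decisive once (1) is demanded. Every fixed order greater than one, with a polynomially bounded constant, gives a polynomial number of evaluations.

(iii) The restriction to axes parallel boxes can alone make the difference between a polynomial and a superpolynomial number of evaluations.

The closest earlier work is [5, 11]. We adopt from it the choice of a hidden descent direction by a union bound. We also use the extension of McShane type [12] by means of a support function, as in [11]. The affine answers at points go back to [9, 16], and the resisting oracle to [13]. That a large subdifferential can be uninformative is familiar from [2].

The new difficulty is that the function must now stay within the announced bounds on every evaluated box and must *nearly attain* them, although the boxes may overlap in any manner and at all scales. We achieve this by placing the nearly extreme values at random vertices and by making the hidden direction sparse.

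Thresholds for the order and the constant of an inclusion are also known from the cluster problem [6, 10, 17]. Those results estimate how many boxes branch and bound keeps near a global minimizer. Our lower bound concerns all deterministic methods and the much weaker goal (1).

Section 2 describes the model and the algorithm behind the upper bound, and Section 3 the answers behind the lower bound. The proofs are given in Section 4. Section 5 treats higher orders and rotated boxes.

## 2. The search (how to get a stationary point)

Let $\mathbf I^n$ be the set of compact axes parallel boxes $X=X_1\times\dots\times X_n$, degenerate ones included. We call $X$ *proper* if $w(X)>0$ and identify the other boxes with points. By mid, lb and ub we denote midpoint, lower bound and upper bound, and we set

$$S(X)=w(X_1)+\dots+w(X_n).$$

Fix $x_0\in\mathbf R^n$. A pair $(f,F)$ is *admissible* if $f$ is $L$-Lipschitz with bounded level sets, $f(x_0)-\min f\le\Delta$, and $F$ is an inclusion function of $f$ satisfying (2) for all $X\in\mathbf I^n$. An *evaluation* is one of the following:

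- At a proper box $X$, it returns $F(X)$ and the box hull $F'(X)$ of $\bigcup_{x\in X}\partial f(x)$.
- At a point $x$, it returns the germ of $f$ at $x$. This includes $f(x)$, $\partial f(x)$ and all other local information.

A *method* is any deterministic rule which, given the parameters and the previous answers, either selects the next evaluation or returns a result. All other computation is free. Line searches, monotonicity tests and branch and bound steps are charged by the evaluations they use. We define $N(n,\eta)$ as the least $T\ge1$ such that some method returns a point satisfying (1) within $T$ evaluations for every admissible pair.

The following method needs only $F$. We assume $L\ge\delta$, since otherwise every point is stationary.

**ALGORITHM 2.1.** (for obtaining a guaranteed stationary point)

INPUT PARAMETERS: $x_0,\epsilon,\delta$; an integer $K$ with $1\le K\le n$; a finite family $\mathcal C$ of boxes covering $B(0,\epsilon)$; $R=\lceil(2n/K)\ln(16nL/\delta)\rceil$; and $k=0$.

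*Step 1 (Choice of a box).* Evaluate $f(x_k)$ and $F(x_k+C)$ for all $C\in\mathcal C$. Let $Y$ be one of the boxes $x_k+C$ with the smallest lower bound.

*Step 2 (Termination criterion).* If $\operatorname{lb}F(Y)>f(x_k)-\delta\epsilon$, return $x_k$.

*Step 3 (Refinement).* Repeat $R$ times: bisect $K$ longest edges of $Y$, evaluate $F$ on the $2^K$ resulting boxes, and replace $Y$ by one with the smallest lower bound.

*Step 4 (Next iterate).* Set $x_{k+1}:=\operatorname{mid}(Y)$ and $k:=k+1$, and go to Step 1.

REMARKS

1. Following the smallest lower bound is a classical rule [15]. Here all other boxes are discarded at once. Each round of Step 3 may therefore lose $\eta w(Y)$ of the descent indicated in Step 1, and $K$ must be so large that these losses do not use it up.
2. We shall cover the ball by $e^{O(K)}$ boxes with $S(C)=O(n\epsilon/\sqrt K)$. The total loss will be $O(\eta S(C)/K)$. Comparing it with $\delta\epsilon$ gives the exponent $2/3$.

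## 3. The adversary (how to withhold a descent direction)

In this section $\delta=1$. Let $m$ be an integer with

$$49\le m\le n/1280. \tag{4}$$

We set

$$\lambda=\frac{16\sqrt m}{n},\qquad a(X)=\lambda S(X),\qquad b(X)=\frac{\lambda m}{2}\,w(X). \tag{5}$$

Whatever the method asks, it is answered as follows.

**(A1)** At a point $x$, the answer is the germ of $y\mapsto2(y_1-x_1)$. In particular, the function value is $0$.

**(A2)** At a proper box $X$, the answer is

$$F(X)=[-\min\{a(X),\Delta\},\ a(X)],\qquad F'(X)=[-2,2]^n.$$

The answers in (A2) depend only on the edge lengths of $X$. We shall show that any $e^{m/8}/7$ of these answers are correct for some function, with an error of at most $b(X)$ at each end of $F(X)$. This function has a common descent direction on a large ball around the point returned by the method. The direction has $O(m)$ nonzero components, and the total overestimation is at most $2b(X)=16m^{3/2}w(X)/n$. This is how the exponent $2/3$ appears in the lower bound.

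## 4. Complexity results

We begin with Algorithm 2.1.

**LEMMA 4.1.** *Suppose that $S(C)\le M$ and $w(C)\le M/K$ for all $C\in\mathcal C$, where*

$$M\le8n\epsilon,\qquad 12\eta M\le K\delta\epsilon. \tag{6}$$

*Then, for every admissible pair, Algorithm 2.1 terminates after at most*

$$\Big(1+\frac{4\Delta}{\delta\epsilon}\Big)\big(1+|\mathcal C|+2^KR\big) \tag{7}$$

*evaluations. If $x_k$ is returned, then $B(x_k,\epsilon)$ contains a point $y$ with $\min\|\partial f(y)\|\le\delta$. In particular, $x_k$ satisfies (1).*

*Proof.* At termination, $f>f(x_k)-\delta\epsilon$ on $B(x_k,\epsilon)$. Hence $f+\delta\|\cdot-x_k\|$ is larger on the boundary of this ball than at its center, and attains its minimum over the ball at an interior point $y$. The sum rule [3] gives $0\in\partial f(y)+B(0,\delta)$.

Now consider an iteration that does not terminate. Let $Y^0,\dots,Y^R$ be the successive boxes of Step 3. Put $w_j=w(Y^j)$ and $S_j=S(Y^j)$, and let $r_j$ be the $K$-th largest edge length of $Y^j$. One of the parts of $Y^j$ contains a minimizer of $f$ over $Y^j$. Together with (2), this gives

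$$\operatorname{lb}F(Y^{j+1})\le\min f(Y^j)\le\operatorname{lb}F(Y^j)+\eta w_j .$$

The second inequality also holds for $j=R$. Thus $\min f(Y^R)\le f(x_k)-\delta\epsilon+\eta W$, where $W=w_0+\dots+w_R$. The bisection rule implies

$$w_{j+1}\le\frac{w_j}{2}+r_j,\qquad S_j-S_{j+1}\ge\frac{Kr_j}{2},\qquad S_{j+1}\le\Big(1-\frac K{2n}\Big)S_j .$$

By the second inequality, $\sum_{j<R}r_j\le2M/K$. The first then yields $W\le M/K+W/2+2M/K$, so that $\eta W\le6\eta M/K\le\delta\epsilon/2$. By the third and the choice of $R$, we have $S_R\le\delta\epsilon/(2L)$. Therefore

$$f(x_{k+1})\le\min f(Y^R)+LS_R/2\le f(x_k)-\delta\epsilon/4 .$$

There are at most $4\Delta/(\delta\epsilon)$ such iterations, and (7) follows. □

The covering in the next proof is an elementary relative of those used to estimate entropy numbers, cf. [14].

**THEOREM 4.1.** *Let $L\ge\delta$, $0\le\eta\le\delta\sqrt n/96$ and $K=\max\{1,\lceil(96\eta n/\delta)^{2/3}\rceil\}$. Then*

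$$N(n,\eta)\le\Big(1+\frac{4\Delta}{\delta\epsilon}\Big)\big(1+8^K+2^KR\big).$$

*Proof.* We have $K\le n$. Divide $\{1,\dots,n\}$ into $K$ nonempty blocks $J_1,\dots,J_K$ with at most $2n/K$ elements each. For nonnegative integers $\nu_1,\dots,\nu_K$ with sum at most $K$, form the box

$$\{v:\ |v_i|\le(\nu_j+1)\epsilon/\sqrt K\ \text{ for } i\in J_j,\ j=1,\dots,K\}.$$

There are $\binom{2K}{K}\le4^K$ such boxes, and each has edge sum at most $M=8n\epsilon/\sqrt K$. They cover $B(0,\epsilon)$: for $\|v\|\le\epsilon$, the integers

$$\nu_j=\Big\lfloor\frac{\sqrt K}{\epsilon}\max_{i\in J_j}|v_i|\Big\rfloor$$

satisfy $\sum\nu_j\le\sum\nu_j^2\le K$, and the corresponding box contains $v$.

Cut every edge of length $\ell$ into $\lceil\ell K/M\rceil$ equal parts. Since $\lceil t\rceil\le2^t$ for $t>0$, each box falls into at most $2^K$ boxes of width at most $M/K$. Let $\mathcal C$ consist of all these boxes. Then $|\mathcal C|\le8^K$, and (6) holds by the choice of $K$. □

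We turn to the lower bound. Let $d_1(p,X)$ denote the $\ell_1$-distance from a point to a box. The following lemma says that a fixed box is very unlikely to be much closer to a random vertex of $Y$ than to the opposite vertex. It is essential that the additive term does not depend on $n$.

**LEMMA 4.2.** *Let $X,Y\in\mathbf I^n$ with $Y$ proper. Choose each $p_i$ independently and with equal probabilities among the two endpoints of $Y_i$, and let $p'=2\operatorname{mid}(Y)-p$. Then the inequality*

$$d_1(p',X)<3\,d_1(p,X)+\frac m2\,w(Y) \tag{8}$$

*fails with probability at most $e^{-m/4}$.*

*Proof.* Let $w=w(Y)$, and let $u_i,v_i$ be the distances of the two endpoints of $Y_i$ from $X_i$. Then $|u_i-v_i|\le\min\{w,u_i+v_i\}$. The difference $d_1(p',X)-3d_1(p,X)$ is the sum of the independent variables

$$\xi_i=-(u_i+v_i)\pm2(u_i-v_i),$$

with both signs equally likely. Since $\cosh t\le e^{t^2/2}$,

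$$\mathrm E\,e^{\xi_i/(2w)}\le\exp\Big(-\frac{u_i+v_i}{2w}+\frac{(u_i-v_i)^2}{2w^2}\Big)\le1 .$$

Markov's inequality, applied to $\exp(\sum\xi_i/(2w))$, gives the assertion. □

For $Z\in\mathbf I^n$, let $s_i=1$ if $\operatorname{mid}(Z_i)\ge0$ and $s_i=-1$ otherwise, and put

$$t_i=\min_{z\in Z}s_iz_i=|\operatorname{mid}(Z_i)|-w(Z_i)/2 .$$

If $0\notin Z_i$, then $t_i$ is the distance from $0$ to $Z_i$. Otherwise $-t_i$ is the distance from $0$ to the nearer endpoint. We set

$$D^+(Z)=\sum_i\max\{t_i,0\},\qquad D^-(Z)=\sum_i\max\{-t_i,0\},\qquad\Phi(Z)=8D^+(Z)-D^-(Z).$$

Note that $D^+(Z)=d_1(0,Z)$, $D^-(Z)\le S(Z)/2$ and $\Phi(-Z)=\Phi(Z)$. The next lemma provides the set from which the gradients of our function will be taken.

**LEMMA 4.3.** *Assume (4), and let $\mathcal Z$ be a nonempty family of fewer than $e^{m/4}/2$ boxes. Then there is a polytope $G\subset\mathbf R^n$, with support function $h(z)=\max_{g\in G}g^tz$, such that*

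(i) *$1<\|g\|\le15$ for all $g\in G$;*

(ii) *$2e_1\in G$, and the box hull of $G$ is $[-2,2]^n$;*

(iii) *$h(z)\ge\lambda\Phi(Z)$ whenever $z\in Z\in\mathcal Z$.*

*Proof.* Let $\sigma_1=0$. Choose $\sigma_2,\dots,\sigma_n\in\{-1,0,1\}$ independently, giving each of the values $\pm1$ probability $4m/(n-1)$. Since $\mathrm E\|\sigma\|^2=8m$, we have $\|\sigma\|^2\le16m$ with probability at least $1/2$.

Fix $Z\in\mathcal Z$. Fewer than $n/2$ indices satisfy $t_i<-2D^-(Z)/n$. Hence at least $(n-1)/2$ indices $i\ge2$ satisfy

$$t_i\ge-2D^-(Z)/n. \tag{9}$$

Call such an index *good for $Z$* if $\sigma_i=s_i$. The number of good indices is binomially distributed with mean $E\ge2m$. By Chernoff's inequality, it is at most $E/2$ with probability at most $e^{-E/8}\le e^{-m/4}$. We can therefore fix $\sigma$ such that $\|\sigma\|^2\le16m$ and every $Z\in\mathcal Z$ has more than $m$ good indices. In particular, $\sigma$ has at least $m+1$ nonzero components.

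The hidden direction is $d=e_1+\sigma/(4\sqrt m)$. It satisfies $\|d\|\le\sqrt2$, $\|d\|_1\le5\sqrt m$ and $\|d\|_\infty=1$. All elements of the convex set

$$H=\{g:\ \|g\|\le15,\ \|g\|_\infty\le2,\ g^td\ge3/2\}$$

have norm at least $3/(2\sqrt2)>1$. Clearly $2e_1\in H$. We exhibit two more families of elements of $H$.

For $i=1,\dots,n$, let $\sigma^{(i)}$ keep exactly $m$ nonzero components of $\sigma$, not including the $i$-th, and vanish elsewhere. The vectors

$$\pm2e_i+\frac{14}{\sqrt m}\,\sigma^{(i)} \tag{10}$$

have Euclidean norm $\sqrt{200}<15$ and, since $m\ge49$, maximum norm $2$. Their inner product with $d$ is at least $-2+14/4=3/2$. So they lie in $H$.

For $Z\in\mathcal Z$, let $g_Z=g'+g''$. Here $g'_i=8\lambda s_i$ if $t_i>0$, and $g''_i=8s_i/\sqrt m$ for exactly $m$ good indices. All other components of $g'$ and $g''$ are zero. By (4) and (5),

$$(g'')^td=2,\qquad |(g')^td|\le40\lambda\sqrt m=640m/n\le1/2,$$

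$$\|g_Z\|\le8+128\sqrt{m/n}<12,\qquad\|g_Z\|_\infty\le8.1/\sqrt m<2 .$$

Hence $g_Z\in H$. For $z\in Z$, inequality (9) gives

$$g_Z^tz\ \ge\ 8\lambda D^+(Z)-\frac{8}{\sqrt m}\cdot m\cdot\frac{2D^-(Z)}n\ =\ \lambda\Phi(Z).$$

The convex hull $G$ of $2e_1$, the vectors (10) and the vectors $g_Z$ lies in $H$ and has the properties (i)–(iii). □

We now construct a function with approximately prescribed ranges.

**LEMMA 4.4.** *Assume (4). Let $\mathcal X$ be a nonempty family of at most $e^{m/8}/3$ boxes, and let those members of $\mathcal X$ which are points be divided into two sets $P_1,P_2$. Then there are a polytope $G$ with the properties (i), (ii) of Lemma 4.3 and a piecewise affine, $15$-Lipschitz function $\varphi$ such that*

(a) *$\partial\varphi(x)\subseteq G$ for all $x\in\mathbf R^n$;*

(b) *$\varphi(y)=2(y_1-z_1)$ near each $z\in P_1$, while $\varphi(z)=0$ and $\partial\varphi(z)=G$ for $z\in P_2$;*

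(c) *for every proper $X\in\mathcal X$,*

$$-a(X)\le\min\varphi(X)\le-a(X)+b(X),\qquad a(X)-b(X)\le\max\varphi(X)\le a(X).$$

*Proof.* For every proper $Y\in\mathcal X$ choose two random vertices $p_Y,q_Y$ as in Lemma 4.2, all choices being independent. We require (8) whenever $p$ is one of the two vertices chosen for $Y$ and $X$ is either a member of $\mathcal X$ or the outcome of one of the other choices. These are at most $6|\mathcal X|^2<e^{m/4}$ requirements. Conditionally on the other choices, each fails with probability at most $e^{-m/4}$. We fix vertices that meet all of them.

An *upper condition* $(A,u)$ will demand $\varphi\le u$ on the box $A$, and a *lower condition* $(B,l)$ will demand $\varphi\ge l$ on the box $B$. We impose

$$\text{upper:}\quad(Y,\ a(Y)),\quad(p_Y,\ -a(Y)+b(Y));$$

$$\text{lower:}\quad(X,\ -a(X)),\quad(q_X,\ a(X)-b(X)).$$

Here $X,Y$ run through $\mathcal X$, and the vertex conditions are present only for proper boxes. We claim that every pair of an upper and a lower condition satisfies

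$$l-u<\lambda\Phi(Z),\qquad Z=B-A=\{x-y:\ x\in B,\ y\in A\}, \tag{11}$$

except for the pair $(z,0),(z,0)$ belonging to one point $z\in\mathcal X$. There are four cases.

*Case (i): $A=Y$, $B=X$.* Here $l-u=-\lambda S(Z)$, and $\Phi(Z)\ge8D^+(Z)-S(Z)/2$. So (11) holds unless $S(Z)=D^+(Z)=0$, which is the stated exception.

*Case (ii): $A=p_Y$, $B=X$.* Write $p=p_Y$, so that $Z=X-p$, and let $\pi_i$ be the projection onto $X_i$. If $p_i\in X_i$, the farther endpoint of $X_i$ has distance $w(X_i)+t_i$ from $p_i$. Hence in all cases

$$|\pi_i(p_i)-\pi_i(p_i')|\le w(X_i)-\max\{-t_i,0\}.$$

Since $S(Y)=\|p-p'\|_1$, the triangle inequality and (8) give

$$\begin{aligned}S(Y)&\le d_1(p,X)+d_1(p',X)+S(X)-D^-(Z)\\&<4D^+(Z)+\frac m2w(Y)+S(X)-D^-(Z).\end{aligned}$$

As $l-u=\lambda\big(S(Y)-S(X)-\frac m2w(Y)\big)$, we obtain (11).

*Case (iii): $A=Y$, $B=q_X$.* Now $l-u=\lambda\big(S(X)-S(Y)-\frac m2w(X)\big)$. The argument of case (ii), with $X$ and $Y$ interchanged and $p=q_X$, shows that this is less than $\lambda\Phi(-Z)=\lambda\Phi(Z)$.

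*Case (iv): $A=p_Y$, $B=q_X$.* Write $p=p_Y$ and $q=q_X$. By (8),

$$S(Y)\le\|p-q\|_1+\|p'-q\|_1<4\|p-q\|_1+\frac m2w(Y),$$

and likewise $S(X)<4\|p-q\|_1+\frac m2w(X)$. Adding these gives $l-u<8\lambda\|p-q\|_1=\lambda\Phi(Z)$. This proves the claim.

There are at most $4|\mathcal X|^2<e^{m/4}/2$ boxes $Z=B-A$. Let $G$ and $h$ be given by Lemma 4.3 for this family. For every nonexceptional pair we then have

$$l-u<h(x-y)\quad\text{for all }x\in B,\ y\in A, \tag{12}$$

with a uniform positive margin.

Next we insert the germs. Let $\psi_z(v)=2v_1$ for $z\in P_1$ and $\psi_z=h$ for $z\in P_2$. Since $2e_1\in G$ and $h$ is subadditive,

$$\psi_z(v)-\psi_z(v')\le h(v-v'). \tag{13}$$

For each point $z\in\mathcal X$, replace its two conditions $(z,0)$ by the upper and the lower condition with the bound $\psi_z(\cdot-z)$ on a small cube centered at $z$. If the cubes are small enough, the inequalities (12) persist by continuity. The exceptional pairs are covered by (13). Regarding all bounds as functions, we now have

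$$l(x)\le u(y)+h(x-y)\quad\text{for all }x\in B,\ y\in A \tag{14}$$

for every pair of conditions. Define

$$\varphi(x)=\min_{(A,u)}\ \min_{y\in A}\ \big(u(y)+h(x-y)\big).$$

Taking $y=x$ shows that $\varphi$ meets the upper conditions, and (14) shows that it meets the lower ones. This gives (c), and also $\varphi=\psi_z(\cdot-z)$ near each point $z\in\mathcal X$. Since $\partial h(0)=G$, (b) follows.

Each inner minimum is a finite polyhedral convex function of $x$, so $\varphi$ is piecewise affine. Subadditivity of $h$ gives $\varphi(x+v)-\varphi(x)\le h(v)$ for all $x,v$. Thus $\varphi$ is $15$-Lipschitz, and its gradient lies in $G$ wherever it exists. As $G$ is closed and convex, (a) follows. □

**THEOREM 4.2.** *Let $L\ge15\delta$, $\Delta>0$, and*

$$m=\Big\lfloor\min\Big\{\frac n{1280},\ \Big(\frac{\eta n}{16\delta}\Big)^{2/3}\Big\}\Big\rfloor\ge49 .$$

*For every method there is an admissible pair $(f,F)$, with $f$ piecewise affine and $F$ inclusion isotone, on which the method either makes more than $e^{m/8}/7$ evaluations or returns a point $\hat x$ with $f(\hat x)=f(x_0)$ and*

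$$\min\|\partial_\epsilon f(\hat x)\|>\delta\quad\text{for all }\ 0<\epsilon<\frac{\Delta}{15\delta}.$$

*Proof.* Dividing $f,F,L,\Delta,\eta$ by $\delta$, we may assume $\delta=1$. Run the method with the answers (A1), (A2) for at most $T=\lfloor e^{m/8}/7\rfloor$ evaluations. Let $\hat x$ be the point returned. If the method asks for a further evaluation instead, put $\hat x=x_0$.

Let $P_1$ consist of $x_0$, $\hat x$ and the evaluated points. In every evaluated proper box $X$ choose a point $z_X\notin P_1$, and let $P_2$ be the set of these points. Let $\mathcal X$ consist of the evaluated proper boxes and the points of $P_1\cup P_2$. Since $e^{m/8}>42$, we have $|\mathcal X|\le2T+2\le e^{m/8}/3$. With $\varphi$ and $G$ from Lemma 4.4, set

$$f(x)=\max\{\varphi(x),\ -\Delta,\ \|x\|_\infty-Q\}.$$

We take $Q$ so large that the last term is below $-\Delta$ on an open set $U$ containing $B(\hat x,\Delta/15)$ and all boxes of $\mathcal X$. The function $f$ is piecewise affine and $15$-Lipschitz, and its level sets are bounded. Moreover $f(x_0)=f(\hat x)=0$ and $f\ge-\Delta$.

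For an arbitrary box $X$, write $f(X)=[f_-(X),f_+(X)]$ and define

$$\operatorname{lb}F(X)=\min\big\{f_-(X),\ \max\{-a(X),\,-\Delta,\,f_-(X)-b(X)\}\big\},$$

$$\operatorname{ub}F(X)=\max\big\{f_+(X),\ \min\{a(X),\,f_+(X)+b(X)\}\big\}.$$

This is an inclusion function. It is isotone, because $a$, $b$, $f_+$ and $-f_-$ do not decrease when $X$ is enlarged. Its excess width is at most $2b(X)=16m^{3/2}w(X)/n\le\eta w(X)$. Hence $(f,F)$ is admissible.

We check that this pair produces the answers that were given. Near the points of $P_1\cup P_2$ we have $f=\varphi$, so (A1) is correct by Lemma 4.4(b). Let $X$ be an evaluated proper box. On $U$ we have $f=\max\{\varphi,-\Delta\}$, and $\varphi(z_X)=0$. Hence (c) implies

$$f_-(X)-b(X)\le-\min\{a(X),\Delta\}\le f_-(X),\qquad f_+(X)\le a(X)\le f_+(X)+b(X).$$

So $F(X)$ is the interval in (A2). Further, $\partial f(x)\subseteq\operatorname{conv}(G\cup\{0\})\subseteq[-2,2]^n$ on $X$, while $\partial f(z_X)=G$ has the box hull $[-2,2]^n$. Thus $F'(X)$ in (A2) is exact.

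Being deterministic, the method repeats its run on $(f,F)$. It either exceeds $T$ evaluations or returns $\hat x$. For $\|y-\hat x\|<\Delta/15$ we have $\varphi(y)>-\Delta$, so $f=\varphi$ on this open ball. Consequently $\partial_\epsilon f(\hat x)\subseteq G$ for $\epsilon<\Delta/15$, and all elements of $G$ have norm greater than $1$. □

Together the two theorems give the result announced in the introduction.

**COROLLARY 4.1.** *Fix $L,\Delta,\epsilon,\delta>0$ with $L\ge15\delta$ and $\Delta>15\delta\epsilon$. Then (3) holds for all $n\ge2$ and $\eta\ge0$, with $c=1/10240$ and with $C$ depending only on the fixed parameters. In particular, $N(n,\eta_n)$ is bounded by a polynomial in $n$ if and only if $\eta_n=O((\ln n)^{3/2}/n)$.*

*Proof.* The integer $m$ defined in Theorem 4.2 satisfies $m>\mu/1280-1$. If $m\ge49$, then $\ln N\ge m/8-\ln7\ge c\mu-7$. If $m\le48$, then $c\mu-7<0\le\ln N$.

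For $\eta\le\delta\sqrt n/96$, the upper bound follows from Theorem 4.1, since $K\le1+21\mu$. For larger $\eta$ we have $\mu\ge n/21$. In this case we use Theorem 2.3 of [5], which states that for $\delta<L$ a deterministic method reaches (1) with at most

$$1+\Big(1+\frac{2\Delta}{\epsilon\delta}\Big)\Big(1+\frac{4L}\delta\Big)^n$$

function values. Finally, (3) shows that $N$ is polynomially bounded exactly when $\mu=O(\ln n)$. □

The global phase of [8] aims at more than (1), namely at a box containing a local minimizer. For this aim no positive $\eta$ is small enough.

**COROLLARY 4.2.** *Let $L,\Delta,\eta,\rho>0$ be arbitrary and $m=\lfloor n/1280\rfloor\ge49$. A method which, for every admissible pair, returns a box of diameter at most $\rho$ containing a local minimizer needs more than $e^{m/8}/7$ evaluations in the worst case.*

*Proof.* The midpoint $\hat x$ of such a box satisfies $0\in\partial_\rho f(\hat x)$. Apply Theorem 4.2 with $\delta$ so small that $15\delta\le L$, $15\delta\rho<\Delta$ and $(\eta n/(16\delta))^{2/3}\ge n/1280$. □

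REMARK 4.1. The restriction on $\epsilon$ in Theorem 4.2 is necessary up to the factor $15$. If $\epsilon>\Delta/\delta$, the first paragraph of the proof of Lemma 4.1 shows that $x_0$ itself satisfies (1).

## 5. About the order of inclusion and the orientation of the boxes

The lower bound rests on two features of the interval tools: the inclusions have order one, and the boxes are axes parallel. We show that both matter.

**COROLLARY 5.1.** *Let $L\ge\delta$, $\alpha>1$ and $\gamma>0$, and replace (2) by*

$$w(F(X))-w(f(X))\le\gamma\,w(X)^\alpha\quad\text{whenever } w(X)\le4\epsilon .$$

*Put $r=\min\{\epsilon,\ \frac14(\delta/(96\gamma n))^{1/(\alpha-1)}\}$. Then a point satisfying (1) can be found with at most*

$$\Big(1+\frac{4\Delta}{\delta r}\Big)\Big(11+4n\ln\frac{16nL}{\delta}\Big)$$

*evaluations.*

*Proof.* Use the algorithm of Theorem 4.1 with $K=1$ and with $r$ in place of $\epsilon$. It evaluates only boxes of width at most $4r$. On these, (2) holds with $\eta=\delta/(96n)$, and the proof of Lemma 4.1 uses (2) on no other boxes. The count follows from (7), and $\partial_rf(x)\subseteq\partial_\epsilon f(x)$. □

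By a *rotated box* we mean the image of a box under an orthogonal map. Its width and edge sum are those of the original box.

**COROLLARY 5.2.** *Let $L\ge\delta$ and $\eta>0$. Suppose that $F$ can be evaluated on all rotated boxes and satisfies (2) on them, and that*

$$K=\big\lceil60\,\eta\sqrt{n\ln(4n)}/\delta\big\rceil\le n .$$

*Then a point satisfying (1) can be found within the number (7) of evaluations, where $|\mathcal C|\le1+n\log_2(3\sqrt n)$.*

*Proof.* The unit ball has a $1/\sqrt n$-net of at most $(3\sqrt n)^n$ points. Let $v$ be one of them, and let $O$ be a uniformly distributed orthogonal matrix. The standard estimate for spherical caps [1] gives

$$\Pr\big(|(Ov)_i|>t\big)\le2e^{-nt^2/2}.$$

With $t=\sqrt{2\ln(4n)/n}$, we get $\|Ov\|_\infty\le t$ with probability at least $1/2$. By the union bound, there are $1+\lfloor n\log_2(3\sqrt n)\rfloor$ orthogonal matrices such that every point of the net satisfies this inequality for one of them.

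Since $2(t+1/\sqrt n)\le5\sqrt{\ln(4n)/n}$, the ball $B(0,\epsilon)$ is covered by that many rotated cubes with edge sum $M=5\epsilon\sqrt{n\ln(4n)}$. Their width is $M/n\le M/K$, and (6) holds. The proof of Lemma 4.1 applies unchanged when each box is bisected in its own coordinate system. □

EXAMPLE 5.1. Fix the parameters as in Corollary 4.1 and let $\eta=\delta/\sqrt n$. With axes parallel boxes, $\exp(\Theta(n^{1/3}))$ evaluations are necessary and sufficient. With rotated boxes, $K=\lceil60\sqrt{\ln(4n)}\rceil$, so $n^{1+o(1)}$ evaluations suffice, and no subdifferential information is needed.

REMARK 5.1. *Scope of the results.* All bounds count evaluations. The upper bounds say nothing about the work needed to compute an inclusion of the assumed quality, and the lower bounds do not cover methods that inspect an expression for $f$. We have not optimized the constants, and Theorem 4.2 is informative only for large $n$. For purely local information, [5, 11] give better constants and an exponent that grows with $L/\delta$. We have not proved a lower bound matching Corollary 5.2 for rotated boxes.
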